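# Geometric control of the refreshment region for the Bouncy Particle Sampler and Zig-Zag generators in the small temperature regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Bouncy Particle Sampler and the Zig-Zag process on the torus, for a smooth Morse potential at small temperature $h$. The refreshment rate is $h^{\beta-1}\lambda_r(x)$, where the continuous function $\lambda_r\ge0$ may vanish. We ask where one has to refresh for the semigroup to reach its metastable states, in $L^2$ operator norm, in a time which stays bounded as $h\to0$. For the Zig-Zag process (velocities in $\{\pm1\}^d$, $\beta\ge0$), no refreshment is needed. For the Bouncy Particle Sampler ($d\ge2$, unit velocities, $0\le\beta<1$), it is sufficient that $\{\lambda_r>0\}$ contains the critical points and meets every long enough convex geodesic of the level sets of the potential. It is necessary that the closure of this set meets every long enough strictly convex one. Under the sufficient conditions, we determine the semigroup up to $o(1)$ in operator norm after the control time, the number of small eigenvalues, and the limiting relaxation rate to the metastable states.

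**Keywords.** Piecewise Deterministic Markov Processes, metastability, geometric control condition, semiclassical analysis.

**AMS classification.** 35P15, 35Q82, 47D07, 60J25, 93C20.

## 1 Introduction and main results

### 1.1 Purpose and setting of this work

#### 1.1.1 Purpose

The Bouncy Particle Sampler (BPS) [7] and the Zig-Zag (ZZ) process [5] sample a measure proportional to $e^{-2U/h}dx$ with a particle which moves along straight lines and bounces off the potential $U$. One usually also redraws its velocity at random times. This is called refreshment.

Guillin and Nectoux [10] studied the two generators on the torus as $h\to0$, for a Morse potential with $m_0$ local minima and a refreshment rate $\lambda_r(x)/h$ with $\inf\lambda_r>0$. With the normalization $P_h$ recalled below, they proved that the half-plane $\{\operatorname{Re}z\le\alpha h^2\}$ contains exactly $m_0$ eigenvalues for small $\alpha>0$. These eigenvalues are real and exponentially small, and they govern the semigroup up to an error $O(e^{-\alpha h^2t})$. The argument is the same for both processes, because the only dissipation it uses is that of the refreshment. The hypocoercive bounds of [2, 17] also need a refreshment rate bounded from below.

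Since $\lambda_r$ is a function of the position, one can ask *where* it has to be positive. The Gibbs measure concentrates at the minima and the transitions go through the saddle points, so one might expect that refreshing near the critical points is enough. We show that the two processes behave differently.

- For the ZZ process with velocities in $\{\pm1\}^d$, the conclusions of [10] hold for every continuous $\lambda_r\ge0$, including $\lambda_r=0$, and with $h$ in place of $h^2$.
- For the BPS in dimension $d\ge2$, the same is true if $\{\lambda_r>0\}$ contains the critical points and meets all sufficiently long *convex geodesics of the level sets of $U$*. The semigroup estimate with rate $h$ fails if arbitrarily long strictly convex geodesics avoid the support of $\lambda_r$.

The closest spectral result is that of Le Peutrec, Michel and Nectoux [14], in dimension one. They observe that the results of [10] persist if $\lambda_r$ is positive at the critical points. When it vanishes there, they compute the small eigenvalues, but leave open the possibility of further eigenvalues with small real part and large imaginary part (see the comment after [14, Theorem 4]). Theorem 2 below rules this out for the ZZ process in every dimension.

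At fixed temperature on $\mathbb R^d$, the ZZ process without refreshment is ergodic under mild assumptions [6], whereas the BPS need not be [7]. Position dependent refreshment is used in [8] to handle thin tails. The geodesic flow of the level sets was identified by Agrawal, Bierkens, Kamatani and Roberts [1, Theorem 3.1] as the fluid limit of the BPS between refreshments, for potentials with positive definite Hessian. They also point out the role of convexity. Their result concerns individual trajectories, while we need estimates which are uniform over $L^2$, for nonconvex potentials.

Our condition is modelled on the geometric control condition for damped waves [3, 15]. Conditions of this kind are known for linear kinetic equations at fixed temperature [4, 9, 11], where they involve the trajectories of the transport part of the equation. Here the transport part moves along straight lines, and the curves to be controlled appear only in the limit $h\to0$.

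#### 1.1.2 Some notations

Let $M=\mathbb T^d$, let $U:M\to\mathbb R$ be $C^\infty$, and set $g=\partial_xU$. We write $\mathcal C=\{g=0\}$, and $n=g/|g|$ outside $\mathcal C$. The velocity space $V$ carries its uniform probability measure $\nu$. We set $E=M\times V$, with the measure $dx\,d\nu$, and
$$\pi_vu=\int_Vu\,d\nu,\qquad Q=I-\pi_v,\qquad m_2=\int_Vv_1^2\,d\nu,\qquad Xu(x,v)=u(x,-v).$$
Two functions on $E$ will be used constantly:
$$a(x,v)=v\cdot g(x),\qquad q(x,v)=v\cdot\partial_xa=v\cdot\operatorname{Hess}U(x)\,v.$$
Finally, $s_\pm=\max(\pm s,0)$.

#### 1.1.3 The two generators

We treat the following two cases together.

- **BPS.** Here $d\ge2$ and $V=\mathbb S^{d-1}$. There is a single index $k=1$, with $a_1=a$ and $B_1u=Bu=u(x,v-2(v\cdot n)n)$. On $\mathcal C$ we set $B=I$.
- **ZZ.** Here $d\ge1$ and $V=\{\pm1\}^d$. For $1\le k\le d$, $a_k=v_k\partial_{x_k}U$, and $B_k$ changes the sign of $v_k$.

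In both cases $a=\sum_ka_k$, $B_ka_k=-a_k$, and $B_ka_j=a_j$ for $j\ne k$.

Fix a continuous function $\lambda_r:M\to[0,\infty)$ and a number $\beta\ge0$. For $h\in(0,1]$, put $r_h=h^\beta\lambda_r$ and
$$P_h=-v\cdot(h\partial_x+g)+2\sum_k(a_k)_+(I-B_k)+r_hQ,\tag{1}$$
with domain $\{u\in L^2(E):v\cdot\partial_xu\in L^2(E)\}$. This is the operator of [10] when $\beta=0$, and that of [10, Section 5.3] in general. One has
$$P_h=-hv\cdot\partial_x+\sum_k\big(|a_k|-2(a_k)_+B_k\big)+r_hQ,\qquad P_h^*=XP_hX.\tag{2}$$
Thus $P_h$ is a bounded perturbation of a skew-adjoint operator. We set
$$S_h(t)=e^{-tP_h/h}.$$
This is a contraction semigroup, by Lemma 5 below with $\phi=1$. Multiplication by $e^{U/h}$ identifies it with the Markov semigroup of the process on $L^2(e^{-2U/h}dx\,d\nu)$. In particular, $t$ is the time of the process.

#### 1.1.4 Convex rays

This paragraph concerns the BPS. The manifold $\Sigma=\{(x,v)\in E:x\notin\mathcal C,\ a(x,v)=0\}$ is the union of the unit tangent bundles of the level sets of $U$. Their geodesic flow $\varphi_t$ is the local flow on $\Sigma$ of
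$$\mathcal Y=v\cdot\partial_x-\frac q{|g|^2}\,g\cdot\partial_v.\tag{3}$$
A *ray of length $T$* is an integral curve $(x(t),v(t))_{0\le t\le T}$ of $\mathcal Y$ in $\Sigma$. It is *convex* if $q\ge0$ along it, so that it bends only towards lower values of $U$. It is *strictly convex* if $q>0$ along it. With $\sup\emptyset=0$, define
$$\begin{aligned}T_+&=\sup\{T:\text{ some convex ray of length }T\text{ lies over }\{\lambda_r=0\}\},\\ T_-&=\sup\{T:\text{ some strictly convex ray of length }T\text{ lies over }M\setminus\operatorname{supp}\lambda_r\}.\end{aligned}\tag{4}$$
Then $0\le T_-\le T_+\le\infty$. In the ZZ case we put $T_+=0$.

### 1.2 Assumptions and main results

**Assumption (Morse).** *All the critical points of $U$ are nondegenerate. The number of local minima is denoted by $m_0$.*

**Assumption (Control).** *In the BPS case, $\beta<1$, $\lambda_r>0$ on $\mathcal C$, and $T_+<\infty$. In the ZZ case, nothing is required.*

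For $c\in\mathcal C$, let $H_c=\operatorname{Hess}U(c)$ and
$$\mathcal H_c=-\Delta_y+|H_cy|^2-\operatorname{tr}H_c\quad\text{on }L^2(\mathbb R^d).$$
This is the harmonic approximation of the Witten Laplacian at $c$, see [12]. Let $\theta_c$ be its smallest positive eigenvalue.

If $c$ is a local minimum, the kernel of $\mathcal H_c$ is spanned by the normalized Gaussian $e_c\propto e^{-y\cdot H_cy/2}$, and $\theta_c$ is twice the smallest eigenvalue of $H_c$. Otherwise the kernel is trivial, and $\theta_c$ is twice the sum of the moduli of the negative eigenvalues of $H_c$. Set
$$D_c=\begin{cases}m_2/\lambda_r(c)&\text{if }\beta=0\text{ and }\lambda_r(c)>0,\\+\infty&\text{otherwise,}\end{cases}\qquad\gamma=\min_{c\in\mathcal C}D_c\theta_c\in(0,+\infty].\tag{5}$$
When $D_c=+\infty$, the notation $e^{-tD_c\mathcal H_c}$ stands for the orthogonal projection onto $\operatorname{Ker}\mathcal H_c$.

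Fix $\ell>0$ so small that the closed balls $\overline B(c,\ell)$ are disjoint and that the following hold on each of them: $|g(x)|\ge|x-c|/C$; $\lambda_r>0$ if $\lambda_r(c)>0$; and $U(x)-U(c)\ge|x-c|^2/C$ if $c$ is a minimum. Define $I_{c,h}:L^2(\mathbb R^d)\to L^2(E)$ by
$$I_{c,h}f(x,v)=h^{-d/4}\,\mathbf 1_{|x-c|<\ell}\,f\big((x-c)/\sqrt h\big).$$
These maps are contractions with mutually orthogonal ranges, and $I_{c,h}^*I_{c,h}\to I$ strongly.

For a local minimum $c$, let $\Psi_c$ be the $L^2(E)$ normalization of $\chi_c(x)e^{-U(x)/h}$, where $\chi_c\in C_c^\infty(B(c,\ell))$ equals $1$ near $c$. By (1), (2) and dominated convergence, there is $\kappa>0$ such that
$$\|P_h\Psi_c\|+\|P_h^*\Psi_c\|=O(e^{-\kappa/h}),\qquad\|\Psi_c-I_{c,h}e_c\|\to0.\tag{6}$$
Let $\pi_G$ be the orthogonal projection onto the span of these $m_0$ functions.

Our first result describes the semigroup after the control time.

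**Theorem 1.** *Assume (Morse) and (Control). For every $t>T_+$,*
$$\lim_{h\to0}\Big\|S_h(t)-\sum_{c\in\mathcal C}I_{c,h}\,e^{-tD_c\mathcal H_c}\,I_{c,h}^*\Big\|=0.\tag{7}$$
*In particular, with $e^{-\infty}=0$,*
$$\lim_{h\to0}\|S_h(t)-\pi_G\|=e^{-\gamma t}.\tag{8}$$

It has the following spectral consequence.

**Theorem 2.** *Assume (Morse) and (Control), and let $0<\alpha<\gamma$. There exist $C,\kappa,h_0>0$ such that the following hold for $h\in(0,h_0)$.*

1. *The spectrum of $P_h$ in $\{\operatorname{Re}z\le\alpha h\}$ consists of $m_0$ eigenvalues, counted with algebraic multiplicity. They are semisimple and lie in $[0,e^{-\kappa/h}]$, and $0$ is a simple eigenvalue.*
2. *Their spectral projections satisfy $\|\Pi_\lambda\|\le C$ and, the sum being over the distinct small eigenvalues,*
$$\Big\|e^{-tP_h}-\sum_\lambda e^{-t\lambda}\Pi_\lambda\Big\|\le Ce^{-\alpha ht}\quad\text{for all }t\ge0.\tag{9}$$

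*Moreover, if $\gamma<\infty$, then $P_h$ has an eigenvalue with real part $(\gamma+o(1))h$.*

The third result is a converse. It uses neither of the two assumptions.

**Theorem 3.** *In the BPS case, for every $t\in(0,T_-)$ and every $N\in\mathbb N$,*
$$\lim_{h\to0}\ \inf_{\operatorname{rank}K\le N}\|S_h(t)-K\|=1.$$
*Hence, if $T_-=\infty$, no estimate of the form (9) can hold with $C$ and $\alpha>0$ independent of $h$ and a sum of bounded rank.*

The next proposition shows that one cannot dispense with refreshment at critical points of index at most $d-2$. When $d\ge3$, these include all the saddle points of index one.

**Proposition 1.** *In the BPS case, suppose that $\lambda_r$ vanishes near a nondegenerate critical point whose Hessian has at least two positive eigenvalues. Then $T_-=\infty$.*

**Remark 2.** Assume (Morse) and (Control). When $T_-=T_+>0$, the limit of $\|S_h(t)-\pi_G\|$ is discontinuous in $t$. It equals $1$ before $T_+$ and $e^{-\gamma t}$ afterwards, so it drops from $1$ to $0$ if $0<\beta<1$.

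For example, let $d=2$ and $U=|x|^2/2$ for $|x|\le2R$. Suppose that $\lambda_r$ vanishes exactly on a closed sector of angle $\vartheta\in(0,2\pi)$ of the annulus $\{R/2\le|x|\le R\}$. Then $T_\pm=R\vartheta$. If $\lambda_r$ vanishes on the whole annulus, then $T_\pm=\infty$, although all the critical points are refreshed. The same annulus around a maximum $U=-|x|^2/2$ gives $T_\pm=0$.

**Remark 3.** Assumption (Control) can be met with $\operatorname{supp}\lambda_r$ of arbitrarily small volume. Outside small balls around $\mathcal C$, rays have curvature at most some constant $L$. A ray of length $1/L$, lifted to $\mathbb R^d$, then has endpoints at distance at least $1/(2L)$. It is therefore enough to take $\lambda_r>0$ on these balls and on a sufficiently fine grid of hyperplanes.

At the other extreme, $\inf\lambda_r>0$ gives $T_+=0$. Theorem 2 then shows that the distance from the small eigenvalues to the real parts of the remaining spectrum is asymptotic to $\gamma h$ for $\beta=0$, and is much larger than $h$ for $0<\beta<1$. The lower bound in [10, Section 5.3] is of order $h^{2+\beta}$.

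**Remark 4.** The results have the following limits.

- The times $T_-$ and $T_+$ may differ, because of rays which touch $\{q=0\}$ or $\operatorname{supp}\lambda_r$. We claim nothing for $t\in[T_-,T_+]$.
- We do not decide whether the BPS needs refreshment at critical points of index $d-1$ or $d$.
- Theorem 3 concerns the semigroup and does not locate the spectrum. Like (9), it is a statement in operator norm, which takes into account initial data living where the Gibbs measure is very small.

Section 2 contains the energy estimates. Section 3 deals with the region away from $\mathcal C$, and Section 4 with the critical points. The theorems are proved in Section 5. The simplicity of the eigenvalue $0$ and Proposition 1 are proved in Appendices A and B.

## 2 Energy estimates

In Sections 2 to 4, $T>0$ is fixed and $u(t)=S_h(t)u^0$, where $u^0=u_h^0$ is real and $\|u^0\|\le1$. Unless otherwise indicated, $\iint$ is the integral over $(0,T)\times E$. Constants do not depend on $h$ or $u^0$.

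**Lemma 5.** *For every real $\phi\in C^1([0,T]\times E)$,*
$$\begin{aligned}\Big[\int_E\phi u^2\Big]_0^T={}&\iint(\partial_t\phi-v\cdot\partial_x\phi)u^2+\frac2h\sum_k\iint(a_k)_-(B_k\phi-\phi)u^2\\&-\frac2h\sum_k\iint\phi\,(a_k)_+(u-B_ku)^2-\frac2h\iint\phi\,r_h\,u\,Qu.\end{aligned}\tag{10}$$

*Proof.* By density we may assume $u^0\in D(P_h)$. Then $v\cdot\partial_x(u^2)=2u\,v\cdot\partial_xu$, as one sees by mollifying in $x$. Multiply $h\partial_tu=-P_hu$ by $2\phi u/h$ and use (2). It remains to note that
$$-|a_k|u^2+2(a_k)_+uB_ku=-(a_k)_-u^2+(a_k)_+(B_ku)^2-(a_k)_+(u-B_ku)^2,$$
and that $\int_E\phi(a_k)_+(B_ku)^2=\int_E(B_k\phi)(a_k)_-u^2$. ∎

The choice $\phi=a$ extracts from the bounces the coercivity which replaces the lower bound on $\lambda_r$.

**Lemma 6.** *One has*
$$\sum_k\iint|a_k|(u-B_ku)^2+\iint r_h(Qu)^2\le h,\tag{11}$$
$$\sum_k\iint a_k^2u^2+\iint r_h|g|^2u^2\le Ch.\tag{12}$$
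*Under (Morse) and (Control), for $c\in\mathcal C$ and $R\ge1$,*
$$\limsup_{h\to0}\iint\mathbf 1_{R\sqrt h\le|x-c|<\ell}\,u^2\le CR^{-2}.\tag{13}$$

*Proof.* Taking $\phi=1$ in (10) gives (11), since $(u-B_ku)^2$ is invariant under $B_k$.

Now take $\phi=a$, for which $(a_k)_-(B_ka-a)=2(a_k)_-^2$, and set $Y^2=\sum_k\iint a_k^2u^2$. By (11) and the Cauchy–Schwarz inequality, the last term of (10) is $O(Y/\sqrt h)$. The left-hand side and the first and third terms on the right are $O(1)$. Hence
$$\sum_k\iint(a_k)_-^2u^2\le Ch+C\sqrt h\,Y.$$
Writing $u=B_ku+(u-B_ku)$ and using (11), we also get $\iint(a_k)_+^2u^2\le2\iint(a_k)_-^2u^2+Ch$. Therefore $Y^2\le Ch$. The second part of (12) follows from this, (11), and the pointwise inequality
$$m_2|g|^2(\pi_vu)^2=\pi_v\big(a^2(\pi_vu)^2\big)\le2\pi_v(a^2u^2)+C|g|^2\pi_v\big((Qu)^2\big).\tag{14}$$

In the ZZ case $\sum_ka_k^2=|g|^2$, so (13) follows from (12). In the BPS case, (11) gives $\iint\mathbf 1_{|x-c|<\ell}(Qu)^2\le Ch^{1-\beta}$. We then obtain (13) by dividing (14) by $|g|^2\ge R^2h/C$. ∎

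## 3 Propagation along the level sets

The aim of this section is to show that, after the time $T_+$, no mass is left away from the critical points.

**Proposition 7.** *Assume (Morse) and (Control), and let $T_+<t_1<T$. Then*
$$\lim_{h\to0}\iint\mathbf 1_{t\ge t_1}\,\mathbf 1_{\operatorname{dist}(x,\mathcal C)\ge\ell}\;u^2=0.$$

In the ZZ case this is immediate from (12). In the rest of the section we consider the BPS.

We first extend functions from $\Sigma$ to $E$. On $\{g\ne0,\ |v\cdot n|<1/2\}$, define the smooth retraction onto $\Sigma$
$$p(x,v)=\Big(x,\frac{v-(v\cdot n)n}{|v-(v\cdot n)n|}\Big).$$
Since $(v\cdot n)n=ag/|g|^2$ and $v\cdot\partial_xa=q$, every smooth function $\psi$ on $\Sigma$ satisfies
$$B(\psi\circ p)=\psi\circ p,\qquad v\cdot\partial_x(\psi\circ p)=\mathcal Y\psi\ \text{ on }\Sigma.\tag{15}$$
If $\psi$ has compact support, we set $\tilde\psi=\zeta(v\cdot n)\,\psi\circ p$, where $\zeta\in C_c^\infty((-\frac12,\frac12),[0,1])$ is even and equals $1$ near $0$. The function $\tilde\psi$ is smooth on $E$, vanishes near $\mathcal C\times V$, and has both properties in (15).

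*Proof of Proposition 7.* We use a limit measure, in the spirit of [15]. From any sequence $h\to0$, extract a subsequence along which $u^2\,dt\,dx\,d\nu$ converges weakly on $[0,T]\times E$. Let $\mu$ be the restriction of the limit to $\{x\notin\mathcal C\}$. Since $\|u(t)\|\le1$, we can write $\mu=\mu_t\,dt$. It suffices to show that $\mu_t=0$ for almost every $t>T_+$.

By (12), and because $\beta<1$, the measure $\mu$ is carried by $\{a=0,\ \lambda_r=0\}$. This is a compact subset of $\Sigma$.

**Step 1.** The measure $\mu$ is carried by $\Sigma_0=\{a=0,\ \lambda_r=0,\ q\ge0\}$.

Let $0\le\psi\in C_c^\infty((0,T)\times\Sigma)$ be supported in $\{q<0\}$. Choose $\zeta$ so that $q<0$ on the support of $\tilde\psi$. Put $F_\delta(s)=\delta\tanh(s/\delta)$ and apply (10) to $\phi=\tilde\psi F_\delta(a)$.

As $B\phi=-\phi$, the second term on the right of (10) is nonnegative. As $|\phi|\le C\delta$ and $|g|$ is bounded below on the support of $\phi$, the last two terms are $O(\delta)$ by (11) and (12). In the first term,
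$$\partial_t\phi-v\cdot\partial_x\phi=|q|F_\delta'(a)\tilde\psi+O(\delta).$$
Thus $\iint|q|F_\delta'(a)\tilde\psi u^2\le C\delta$. Letting $h\to0$ and using $F_\delta'(0)=1$, we get $\int|q|\psi\,d\mu\le C\delta$. Since $\delta$ is arbitrary, the claim follows.

**Step 2.** For every $0\le\psi\in C_c^\infty((0,T)\times\Sigma)$,
$$\int(\partial_t\psi-\mathcal Y\psi)\,d\mu\ge0.\tag{16}$$

The point is that the refreshment sends no mass back into $\Sigma_0$. For $\eta>0$, let $\chi_\eta\in C^\infty(M,[0,1])$ be supported in $\{\lambda_r<\eta\}$ and equal to $1$ near $\{\lambda_r=0\}$. Apply (10) to $\phi=\chi_\eta\tilde\psi$. Since $B\phi=\phi\ge0$ and $u\,Qu\ge-\frac14(\pi_vu)^2$,
$$\iint(\partial_t\phi-v\cdot\partial_x\phi)u^2\ge-\frac1{2h}\iint\phi\,r_h(\pi_vu)^2.$$
For $x$ in the projection of the support of $\psi$, one has $\nu(\{|a(x,\cdot)|<\delta\})\le C\delta$. Splitting the average $\pi_vu$ accordingly gives
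$$(\pi_vu)^2\le C\delta\,\pi_v(u^2)+2\delta^{-2}\pi_v(a^2u^2).$$
We use (12) for both terms, together with $r_h\le\eta$ for the second, and obtain
$$\frac1h\iint\phi\,r_h(\pi_vu)^2\le C(\delta+\eta\delta^{-2}),$$
with $C$ independent of $\delta$ and $\eta$. Take $\delta=\eta^{1/3}$ and let $h\to0$. By (15), the left-hand side of (16) is at least $-C\eta^{1/3}$. This proves (16).

**Step 3.** End of the proof.

Multiply $\mathcal Y$ by a function of $C_c^\infty(\Sigma)$ equal to $1$ near $\Sigma_0$, and let $\hat\varphi_t$ be the resulting complete flow. By Step 1, this does not change (16).

Apply (16) to $\psi(t,z)=\theta(t)f(\hat\varphi_t(z))$, where $\theta\ge0$ and $f$ runs through a countable dense family of nonnegative test functions. We find that the measures $(\hat\varphi_t)_*\mu_t$ are nonincreasing in $t$, outside a null set of times.

Now $(\hat\varphi_s)_*\mu_s$ is supported in $\hat\varphi_s(\Sigma_0)$ for almost every $s$. Hence, for almost every $t$, each $z\in\operatorname{supp}\mu_t$ satisfies $\hat\varphi_{t-s}(z)\in\Sigma_0$ for almost every $s\in(0,t)$. Since $\Sigma_0$ is closed, this holds for all $s\in[0,t]$. The orbit of $z$ is then a convex ray of length $t$ over $\{\lambda_r=0\}$, which is impossible if $t>T_+$. ∎

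## 4 Analysis near the critical points

Assume (Morse) and (Control), and fix $c\in\mathcal C$. Write $H=H_c$ and $\varepsilon=\sqrt h$, and set
$$w(t,y,v)=\varepsilon^{d/2}\,\mathbf 1_{|\varepsilon y|<\ell}\,u(t,c+\varepsilon y,v),\qquad\rho=\pi_vw=I_{c,h}^*u.$$
For $|y|<\ell/\varepsilon$, we have
$$\varepsilon\partial_tw=v\cdot(\partial_y+g_\varepsilon)w-Jw-\varepsilon^{-1}r_hQw.\tag{17}$$
Here $g_\varepsilon(y)=\varepsilon^{-1}g(c+\varepsilon y)$ converges locally uniformly to $Hy$. The operator $J=2\varepsilon^{-1}\sum_k(a_k)_+(I-B_k)$ satisfies $J=JQ$, and its norm on $L^2(V)$ is at most $C|y|$. In this section, $L^2_{\rm loc}$ refers to the sets $(0,T)\times K\times V$ with $K\subset\mathbb R^d$ compact.

**Proposition 8.** *Suppose that $\rho(0)\rightharpoonup f_c$ in $L^2(\mathbb R^d)$ along a sequence $h\to0$, and let $\rho_c(t)=e^{-tD_c\mathcal H_c}f_c$. Then $w\to\rho_c$ in $L^2((0,T)\times\mathbb R^d\times V)$, and $\langle\rho(T),\rho_c(T)\rangle\to\|\rho_c(T)\|^2$.*

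Since the limit is prescribed, we may pass to subsequences freely. By (13) and $\|w(t)\|\le1$, it is enough to prove the convergence of $w$ on compact subsets of $(0,T)\times\mathbb R^d\times V$.

### 4.1 Proof of Proposition 8 when $D_c<\infty$

This is a diffusion limit. As in [16], compactness is drawn from the moment equations.

Here $\beta=0$ and $\lambda_r(c)>0$. By (11), $Qw=O(\varepsilon)$ in $L^2_{\rm loc}$, so $j=\varepsilon^{-1}\pi_v(vw)$ is bounded in $L^2_{\rm loc}$. We average (17) against $1$ and against $v$, and use $\pi_v(Jw)=2g_\varepsilon\cdot\pi_v(vw)$. This gives
$$\partial_t\rho=\operatorname{div}j-g_\varepsilon\cdot j,\qquad m_2(\partial_y+g_\varepsilon)\rho=\lambda_rj+\varepsilon^2\partial_tj+\varepsilon\operatorname{div}G_1+\varepsilon G_2,\tag{18}$$
with $G_1$ and $G_2$ bounded in $L^2_{\rm loc}$.

Let $\chi\in C_c^\infty((0,T)\times\mathbb R^d)$, and let $\hat f(\tau,\xi)$ be the Fourier transform of $\chi\rho$. By (18), there are functions $F$, bounded in $L^2(\mathbb R^{1+d})$, such that
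$$|\tau||\hat f|\le(1+|\xi|)F,\qquad|\xi||\hat f|\le(1+\varepsilon|\xi|+\varepsilon^2|\tau|)F.$$
Let $R\ge1$. If $|\tau|\ge R(1+|\xi|)$, then $|\hat f|\le F/R$. If $|\tau|\le R(1+|\xi|)$ and $|\xi|\ge R$, then $|\hat f|\le(R^{-1}+\varepsilon+2R\varepsilon^2)F$. The remaining frequencies form a bounded set. Hence the sequence $\chi\rho$ is relatively compact in $L^2$.

Along a subsequence, $w$ therefore converges strongly to a function $\rho_\infty(t,y)$, and $j$ converges weakly in $L^2_{\rm loc}$. By the second equation in (18), the limit of $j$ is $D_c(\partial_y+Hy)\rho_\infty$. By the first one, for $\theta\in C_c^\infty(\mathbb R^d)$, the function $\langle\rho(t),\theta\rangle$ is bounded in $H^1(0,T)$ and converges uniformly to
$$\langle\rho_\infty(t),\theta\rangle=\langle f_c,\theta\rangle-D_c\int_0^t\langle\rho_\infty(s),\mathcal H_c\theta\rangle\,ds.$$
As $C_c^\infty(\mathbb R^d)$ is a core for $\mathcal H_c$, this identity extends to the eigenfunctions of $\mathcal H_c$. It follows that $\rho_\infty=\rho_c$ and $\rho(T)\rightharpoonup\rho_c(T)$. ∎

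### 4.2 Proof of Proposition 8 when $D_c=\infty$

Now $r_h(c+\varepsilon y)\to0$ locally uniformly. By (11), the last term of (17) tends to $0$ in $L^2_{\rm loc}$.

**Step 1.** One has $Qw\to0$ in $L^2_{\rm loc}$.

For the BPS this follows from (11), because $\lambda_r(c)>0$ and $\beta<1$. For the ZZ process we use the nondegeneracy of $H$, which plays a related role in the reachability argument of [6].

For $v\in\{\pm1\}^d$, let $m_v$ be a weak limit of the measures $\big(\int_0^Tw(t,y,v)^2dt\big)dy$. Let $N_k$ be the hyperplane $\{(Hy)_k=0\}$. We need two facts.

(a) *If $(Hv)_k\ne0$, then $m_v(N_k)=0$.* By (17), $(\varepsilon\partial_t-v\cdot\partial_y)w$ is bounded in $L^2_{\rm loc}$. Multiply it by $w\,\chi(y)F_\delta((Hy)_k)$, where $0\le\chi\in C_c^\infty(\mathbb R^d)$ and $F_\delta$ is as in Section 3, and integrate by parts. This gives
$$|(Hv)_k|\int_0^T\!\!\int\chi\,F_\delta'((Hy)_k)\,w^2\,dy\,dt\le C\delta.$$
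It remains to let $h\to0$ and then $\delta\to0$.

(b) *If $v$ and $v'$ differ only in their $k$-th coordinate, then $m_v=m_{v'}$ outside $N_k$.* Indeed, by (11), the integral of $|(g_\varepsilon)_k|(w-B_kw)^2$ is at most $\varepsilon$. Thus $w-B_kw\to0$ in $L^2$, locally outside $N_k$.

For a nonempty set $A\subset\{1,\dots,d\}$, let $Z_A$ be the set of points $y$ such that $\{k:y\in N_k\}=A$. Suppose that $m_v(Z_A)>0$. By (b), $m_{v'}(Z_A)>0$ for every $v'$ which agrees with $v$ on $A$. By (a), $(Hv')_k=0$ for all these $v'$ and all $k\in A$.

Changing one coordinate of $v'$ shows that $H_{ki}=0$ for $k\in A$ and $i\notin A$. Since $H$ is symmetric, the vector equal to $v$ on $A$ and to $0$ elsewhere lies in $\operatorname{Ker}H$. This contradicts (Morse).

Hence $m_v(N_k)=0$ for all $v$ and $k$, so no mass concentrates on $N_k$. The convergence $w-B_kw\to0$ therefore holds in $L^2_{\rm loc}$ for every $k$. This proves the claim.

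**Step 2.** The function $w$ is asymptotically proportional to $e^{-y\cdot Hy/2}$.

Set $f=e^{y\cdot Hy/2}w$ and $\bar f=\pi_vf$. By Step 1 and (17),
$$f-\bar f\to0,\qquad(\varepsilon\partial_t-v\cdot\partial_y)f\to0\quad\text{in }L^2_{\rm loc}.$$
Along a subsequence, both convergences hold for $\nu$-almost every fixed $v$. Choose a basis $v^1,\dots,v^d\in V$ of $\mathbb R^d$ such that they hold for all the vectors $\pm v^i$.

The next limits are in $L^2$ on compact subsets of $(0,T)\times\mathbb R^d$, uniformly for bounded $s\in\mathbb R$ and $z\in\mathbb R^d$. Integration along characteristics gives
$$\bar f(t+\varepsilon s,y\mp sv^i)-\bar f(t,y)\to0.$$
Subtracting the two relations and changing variables, we get $\bar f(t,y+2sv^i)-\bar f(t,y)\to0$. Consequently $\bar f(t,y+z)-\bar f(t,y)\to0$.

Let $b_h(t)$ be the mean of $\bar f(t,\cdot)$ over the unit ball. It is uniformly bounded. Averaging in $z$ shows that, on compact sets,
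$$w-b_h(t)e^{-y\cdot Hy/2}\to0\quad\text{in }L^2.\tag{19}$$

**Step 3.** Identification of the limit.

If $c$ is not a minimum, then $e^{-y\cdot Hy/2}\notin L^2(\mathbb R^d)$. Since $\|w(t)\|\le1$, using (19) on arbitrarily large balls shows that $b_h\to0$ in $L^2(0,T)$. Thus $w\to0=\rho_c$.

If $c$ is a minimum, (13) shows that (19) holds on all of $(0,T)\times\mathbb R^d\times V$. Moreover,
$$|\langle u(t)-u^0,\Psi_c\rangle|\le Th^{-1}\|P_h^*\Psi_c\|.$$
By (6), it follows that $\langle\rho(t),e_c\rangle\to\langle f_c,e_c\rangle$ uniformly on $[0,T]$. Since $\rho_c=\langle f_c,e_c\rangle e_c$, both conclusions of the proposition follow. ∎

## 5 Proofs of Theorems 1, 2 and 3

### 5.1 Proof of Theorem 1

Fix $T>T_+$. The operators in (7) preserve real functions. It is thus enough to consider a sequence $h\to0$ with real unit vectors $u_h^0$, and to show that the difference in (7) at time $T$, applied to $u_h^0$, tends to $0$ along a subsequence.

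We may assume that $I_{c,h}^*u_h^0\rightharpoonup f_c$ for every $c\in\mathcal C$. Propositions 7 and 8 give, for $T_+<t_1<T$,
$$\int_{t_1}^T\|u(t)\|^2dt\to\sum_c\int_{t_1}^T\|\rho_c(t)\|^2dt.$$
The function $\|u(t)\|$ is nonincreasing. Dividing by $T-t_1$ and letting $t_1\to T$, we get
$$\limsup_{h\to0}\|u(T)\|^2\le\sum_c\|\rho_c(T)\|^2.$$
On the other hand, $\langle u(T),I_{c,h}\rho_c(T)\rangle\to\|\rho_c(T)\|^2$ by Proposition 8. Expanding the square yields
$$\Big\|u(T)-\sum_cI_{c,h}\rho_c(T)\Big\|\to0.$$
Finally, $e^{-TD_c\mathcal H_c}$ is compact, so $e^{-TD_c\mathcal H_c}I_{c,h}^*u_h^0\to\rho_c(T)$ in norm. This proves (7).

Let $K_h(T)$ be the sum in (7) at time $T$. It is self-adjoint and compact. Its nonzero eigenvalues are those of
$$\bigoplus_ce^{-TD_c\mathcal H_c/2}\,I_{c,h}^*I_{c,h}\,e^{-TD_c\mathcal H_c/2},$$
which converges in norm to $\bigoplus_ce^{-TD_c\mathcal H_c}$. The same holds after removing the projections onto the kernels of the $\mathcal H_c$. By (6), these projections contribute $\pi_G+o(1)$ to $K_h(T)$. This gives (8). ∎

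### 5.2 Proof of Theorem 2

The constant $\kappa>0$ may decrease from line to line. Fix $t_0>T_+$ and $\alpha'\in(\alpha,\gamma)$, and put $A=S_h(t_0)$.

**Step 1.** Spectral decomposition.

By (6), both $A\pi_G$ and $\pi_GA$ equal $\pi_G+O(e^{-\kappa/h})$. Hence
$$A=\pi_G+(I-\pi_G)A(I-\pi_G)+O(e^{-\kappa/h}).$$
By (8), the norm of the second term tends to $e^{-\gamma t_0}<1$. The resolvent of $A$ is therefore uniformly bounded on a small fixed circle around $1$. The associated Riesz projection satisfies $\Pi=\pi_G+O(e^{-\kappa/h})$, so it has rank $m_0$. It commutes with the semigroup, and its range is thus contained in $D(P_h)$.

For small $h$ we have $\|A(I-\Pi)\|\le e^{-\alpha't_0}$. Iterating this bound gives
$$\|S_h(t)(I-\Pi)\|\le Ce^{-\alpha't}\quad\text{for all }t\ge0.\tag{20}$$
In particular, the part of $P_h$ in $\operatorname{Ker}\Pi$ has no spectrum in $\{\operatorname{Re}z\le\alpha h\}$.

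**Step 2.** The small eigenvalues.

The vectors $\Pi\Psi_c$ form an almost orthonormal basis of $\operatorname{Ran}\Pi$, and $P_h\Pi\Psi_c=\Pi P_h\Psi_c$. Hence $\|P_h\Pi\|\le e^{-\kappa/h}$.

We now use the PT-symmetry argument of [13] and [10, Lemma 14]. Since $X\Psi_c=\Psi_c$, we have $\langle Xu,u\rangle=(1+o(1))\|u\|^2$ uniformly on $\operatorname{Ran}\Pi$. By (2), $P_h$ is symmetric on this space for the inner product $\langle X\cdot,\cdot\rangle$. It is thus diagonalizable there, with real eigenvalues and uniformly bounded eigenprojections.

These eigenvalues are nonnegative because the semigroup is contractive. The kernel is one-dimensional by Proposition 9 in Appendix A. Together with (20), this proves items 1 and 2.

**Step 3.** Optimality of $\gamma$.

Suppose that $\gamma<\infty$, and take any sufficiently small circle around $e^{-\gamma t_0}$. By Section 5.1, for small $h$, the self-adjoint operator $K_h(t_0)$ has a finite, nonzero number of eigenvalues inside this circle, and its spectrum stays away from the circle.

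By (7), the corresponding Riesz projection of $A$ has finite, nonzero rank. On its range, $P_h$ has an eigenvalue $z$, and $e^{-t_0z/h}$ lies inside the circle. As the radius is arbitrary, the last assertion follows. ∎

### 5.3 Proof of Theorem 3

We construct approximate solutions concentrated at distance $\sqrt h$ from $\Sigma$. They play the role that Gaussian beams [18] play for waves.

Let $\Sigma_+=\{(x,v)\in\Sigma:q>0,\ x\notin\operatorname{supp}\lambda_r\}$, which is open in $\Sigma$. Since $t<T_-$, there is a nonempty, relatively compact open set $O\subset\Sigma$ such that $\varphi_{-s}(\overline O)\subset\Sigma_+$ for $0\le s\le t$. For $f\in C_c^\infty(O)$, set
$$\psi(s,\cdot)=|g|\,q^{-1/4}\,f\circ\varphi_s,$$
extended by zero outside $\varphi_{-s}(O)$. With $b=\mathcal Y\log(|g|q^{-1/4})$, it satisfies $(\partial_s-\mathcal Y)\psi=-b\psi$.

On $p^{-1}(\Sigma_+)$, define
$$\bar q=q\circ p,\qquad\sigma=\frac{2\,b\circ p}{\bar q},\qquad\Phi=\frac{a^2}{2\bar q},\qquad\xi=\frac a{\sqrt h}.$$
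The first three functions are invariant under $B$, and $B\xi=-\xi$. Our ansatz is the $C^1$ function
$$W_f=h^{-1/4}e^{-\Phi/h}\,\tilde\psi\,\big(1+\sqrt h\,\sigma k\big),\qquad k=-\frac\xi2-\frac{|\xi|^3}{3\bar q}.\tag{21}$$
It is supported in a fixed compact set on which $r_h=0$ and on which $|g|$ and $\bar q$ are bounded below. The estimates below are uniform on this set.

**Step 1.** The equation satisfied by $W_f$.

Decompose $v$ into its normal and tangential parts. Since $\mathcal Y\log|g|=|g|^{-2}g\cdot\operatorname{Hess}U\,v$, we find
$$q=\bar q+2a\,(\mathcal Y\log|g|)\circ p+O(a^2).$$
By (15), $v\cdot\partial_x\bar q=(\mathcal Yq)\circ p+O(|a|)$. Therefore
$$v\cdot\partial_x\Phi=\frac{aq}{\bar q}-\frac{a^2}{2\bar q^2}\,v\cdot\partial_x\bar q=a+\sigma a^2+O(|a|^3).$$
It follows from (1) that
$$e^{\Phi/h}\big(\partial_s+h^{-1}P_h\big)e^{-\Phi/h}=\partial_s-v\cdot\partial_x+\sigma\xi^2+\frac{2\xi_+}{\sqrt h}(I-B)+O(\sqrt h\,|\xi|^3).$$

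We apply this operator to the two terms of (21). By (15) and the equation for $\psi$, the term $\tilde\psi$ gives
$$\sigma\big(\xi^2-\bar q/2\big)\tilde\psi+O\big(\sqrt h\,(1+|\xi|)^3\big).$$
Since $v\cdot\partial_x\xi=q/\sqrt h$, the term $\sqrt h\,\sigma k\tilde\psi$ gives
$$\sigma\big(-\bar q\,\partial_\xi k+2\xi_+(k-Bk)\big)\tilde\psi+O\big(\sqrt h\,(1+|\xi|)^6\big).$$
The leading terms cancel, because $k-Bk=-\xi$ and
$$-\bar q\,\partial_\xi k+2\xi_+(k-Bk)=\frac{\bar q}2+\xi|\xi|-2\xi_+^2=\frac{\bar q}2-\xi^2.$$
Now $e^{-\Phi/h}\le e^{-\xi^2/C}$, and the law of $a(x,\cdot)$ under $\nu$ has a bounded density on the set considered. Hence $\|(\partial_s+h^{-1}P_h)W_f\|=O(\sqrt h)$, uniformly in $s\in[0,t]$. Duhamel's formula yields
$$\|S_h(t)W_f(0)-W_f(t)\|=O(\sqrt h).\tag{22}$$

**Step 2.** The norm of $W_f$.

Let $\omega_x$ be the uniform probability measure on the unit sphere of $g(x)^\perp$. The change of variable $v\cdot n=\sqrt h\,\xi/|g|$ gives, for a constant $c_d>0$,
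$$\lim_{h\to0}\|W_f(s)\|^2=c_d\int_\Sigma\frac{\sqrt q}{|g|}\,|\psi(s)|^2\,d\omega_x\,dx=c_d\int_\Sigma|f\circ\varphi_s|^2\,|g|\,d\omega_x\,dx.$$
By the coarea formula, $|g|\,d\omega_x\,dx$ is, up to a constant, the integral over the values of $U$ of the Liouville measures of the level sets. It is thus invariant under $\varphi_s$. The limit is independent of $s$, and it is positive when $f\ne0$.

**Step 3.** End of the proof.

Let $f$ range over a fixed subspace of $C_c^\infty(O)$ of dimension $N+1$. The map $f\mapsto W_f$ is linear. By Step 2 and (22), $f\mapsto W_f(0)$ is injective for small $h$, and
$$\|S_h(t)W_f(0)\|=(1+o(1))\|W_f(0)\|$$
uniformly in $f$. An operator $K$ of rank at most $N$ vanishes on some $W_f(0)\ne0$. Hence $\|S_h(t)-K\|\ge1-o(1)$, uniformly in $K$. The choice $K=0$ gives the opposite inequality.

For the last assertion of the theorem, evaluate (9) at time $t/h$, with $t$ so large that $Ce^{-\alpha t}<1$. ∎

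## Appendix A

The following statement holds at every temperature.

**Proposition 9.** *Under (Morse) and (Control), $\operatorname{Ker}P_h$ is spanned by $e^{-U/h}$.*

*Proof.* Clearly $P_he^{-U/h}=0$. Let $u$ be real with $P_hu=0$, and put $f=e^{U/h}u$. Lemma 5 with $\phi=1$, followed by (1), gives
$$a_k(f-B_kf)=0\ \text{ for all }k,\qquad\lambda_rQf=0,\qquad v\cdot\partial_xf=0.\tag{23}$$

In the BPS case, almost every $v$ has rationally independent coordinates, so $f$ depends on $v$ only. As $\lambda_r\not\equiv0$, $f$ is constant.

In the ZZ case, let $\bar f=\pi_vf$ and $f_{ik}=\pi_v(v_iv_kf)$. The last equation in (23) gives $\partial_{x_k}\bar f=-\sum_{i\ne k}\partial_{x_i}f_{ik}$. By the first one, $f_{ik}$ vanishes on $\{g_k\ne0\}$ when $i\ne k$. Also, $\partial_{x_i}g_k=0$ almost everywhere on $\{g_k=0\}$. Therefore, for $i\ne k$,
$$g_k\partial_{x_i}f_{ik}=\partial_{x_i}(g_kf_{ik})-(\partial_{x_i}g_k)f_{ik}=0.$$
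Thus $g\cdot\partial_x\bar f=0$, and $\bar f$ is invariant under the gradient flow of $U$.

Near a critical point the sets $\{g_k=0\}$ are hypersurfaces, so (23) shows that $f=\bar f$ is constant there. Every gradient trajectory enters such a neighborhood. Hence $\bar f$ is locally constant on $M$, and so it is constant.

Finally, $|f-\bar f|$ also satisfies (23). Its velocity average is therefore constant as well, and it vanishes near $\mathcal C$. We conclude that $f=\bar f$. ∎

## Appendix B

We prove Proposition 1 using Ważewski's retract principle [19].

Let $c$ be the critical point. If it is a minimum, the nearby level sets are compact and $q>0$ on them, so there is nothing more to prove.

Otherwise, take orthonormal coordinates $y=(y_+,y_-)\in\mathbb R^m\times\mathbb R^{d-m}$, with $m\ge2$, in which $H_c=\operatorname{diag}(H_+,-H_-)$ with $H_\pm$ diagonal and positive. As $\varepsilon\to0$,
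$$U_\varepsilon(y)=\varepsilon^{-2}\big(U(c+\varepsilon y)-U(c)\big)\to\tfrac12\,y\cdot H_cy\quad\text{in }C^2_{\rm loc}.$$
Dilations map rays to rays and preserve the sign of $q$. It is thus enough to find, for all small $\varepsilon$, a strictly convex ray of $U_\varepsilon$ which stays in a fixed bounded set for all $t\ge0$.

Fix $R$ such that $\frac12y\cdot H_cy\ge2$ when $|y_+|=R$ and $|y_-|\le1$. For $\delta\in(0,1)$, let
$$\Omega=\{U_\varepsilon=1,\ |y_+|\le R,\ |y_-|\le\delta\}.$$
For small $\varepsilon$, a ray can leave $\Omega$ only through $\{|y_-|=\delta\}$, and $|\partial_yU_\varepsilon|$ is bounded above and below on $\Omega$. Moreover, there is $\eta>0$, independent of $\delta$ and of small $\varepsilon$, such that $q\ge\eta$ whenever $|\dot y_-|\le\eta$. By (3), a ray in $\Omega$ satisfies
$$\ddot y_-=\frac q{|\partial_yU_\varepsilon|^2}\big(H_-y_-+o(1)\big)\quad\text{as }\varepsilon\to0.\tag{24}$$

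Choose $\delta$ small, and then $\varepsilon$ small. At any point where $|y_-|=\delta$,
$$\frac12\frac{d^2}{dt^2}|y_-|^2=|\dot y_-|^2+y_-\cdot\ddot y_->0.\tag{25}$$
Indeed, the second term is positive if $|\dot y_-|\le\eta$, and otherwise the sum is at least $\eta^2-C\delta^2$.

For $z\in\mathbb R^{d-m}$ with $|z|\le\delta$, there is a unique $s(z)>0$ such that $(s(z)\mathbf e_1,z)\in\Omega$, and it depends continuously on $z$. Start a ray at this point in the direction $(-\partial_{y_2}U_\varepsilon)\mathbf e_1+(\partial_{y_1}U_\varepsilon)\mathbf e_2$. Since $m\ge2$, this ray has $\dot y_-(0)=0$.

By (25), the ray leaves $\Omega$ immediately if $|z|=\delta$. If $|z|<\delta$ and the ray reaches $\{|y_-|=\delta\}$, then (25) shows that it does so transversally the first time.

Suppose that all these rays leave $\Omega$. Their exit time $\tau(z)$ is then continuous, and $z\mapsto y_-(\tau(z))$ is a retraction of the closed ball $\{|z|\le\delta\}$ onto its boundary. This is impossible.

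Hence some ray stays in $\Omega$ for all $t\ge0$. Along it, $|y_-|\le\delta$, and $|\ddot y_-|\le C\delta$ by (24). Taylor's formula on intervals of length one gives $|\dot y_-|\le C'\delta$, which is at most $\eta$ if $\delta$ was chosen small enough. This ray is strictly convex. ∎

## References

[1] S. Agrawal, J. Bierkens, K. Kamatani, and G. O. Roberts. Transient regime of piecewise deterministic Monte Carlo algorithms. *arXiv:2509.16062*, 2025.

[2] C. Andrieu, A. Durmus, N. Nüsken, and J. Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. *The Annals of Applied Probability*, 31, 2021.

[3] C. Bardos, G. Lebeau, and J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM Journal on Control and Optimization*, 30, 1992.

[4] É. Bernard and F. Salvarani. On the exponential decay to equilibrium of the degenerate linear Boltzmann equation. *Journal of Functional Analysis*, 265, 2013.

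[5] J. Bierkens, P. Fearnhead, and G. Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *The Annals of Statistics*, 47, 2019.

[6] J. Bierkens, G. O. Roberts, and P.-A. Zitt. Ergodicity of the zigzag process. *The Annals of Applied Probability*, 29, 2019.

[7] A. Bouchard-Côté, S. J. Vollmer, and A. Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. *Journal of the American Statistical Association*, 113, 2018.

[8] G. Deligiannidis, A. Bouchard-Côté, and A. Doucet. Exponential ergodicity of the bouncy particle sampler. *The Annals of Statistics*, 47, 2019.

[9] H. Dietert, F. Hérau, H. Hutridurga, and C. Mouhot. Quantitative geometric control in linear kinetic theory. *arXiv:2209.09340*, 2022.

[10] A. Guillin and B. Nectoux. Low lying eigenvalues and convergence to the equilibrium of some Piecewise Deterministic Markov Processes generators in the small temperature regime. *Annales Henri Poincaré*, 21(11):3575–3608, 2020.

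[11] D. Han-Kwan and M. Léautaud. Geometric analysis of the linear Boltzmann equation I. Trend to equilibrium. *Annals of PDE*, 1, 2015.

[12] B. Helffer and J. Sjöstrand. Puits multiples en mécanique semi-classique IV. Étude du complexe de Witten. *Communications in Partial Differential Equations*, 10, 1985.

[13] F. Hérau, M. Hitrik, and J. Sjöstrand. Tunnel effect and symmetries for Kramers–Fokker–Planck type operators. *Journal of the Institute of Mathematics of Jussieu*, 10, 2011.

[14] D. Le Peutrec, L. Michel, and B. Nectoux. Eyring–Kramers type formulas for some piecewise deterministic Markov processes. *arXiv:2202.01465*, 2022.

[15] G. Lebeau. Équation des ondes amorties. In *Algebraic and Geometric Methods in Mathematical Physics*. Kluwer, 1996.

[16] P.-L. Lions and G. Toscani. Diffusive limit for finite velocity Boltzmann kinetic models. *Revista Matemática Iberoamericana*, 13, 1997.

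[17] J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *The Annals of Applied Probability*, 32, 2022.

[18] J. Ralston. Gaussian beams and the propagation of singularities. In *Studies in Partial Differential Equations*, MAA Studies in Mathematics 23, 1982.

[19] T. Ważewski. Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Annales de la Société Polonaise de Mathématique*, 20, 1947.
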